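# Asset–liability management with bankrupt control: a sharp duality threshold, and a closed-form solution for fairly priced liabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multi-period mean–variance model with Tchebycheff-type bankruptcy constraints. Returns are serially independent, and each one-period minimum-variance portfolio has positive expected gross return. The existing solution method searches numerically for Lagrange multipliers and presumes that there is no duality gap. We prove that it is exact for every strictly feasible model whose disaster levels do not exceed certain preference-free thresholds, and that these thresholds cannot be raised. When the liability is absent or fairly priced, we solve the model without multipliers, for arbitrary disaster levels, in $O(T^2)$ arithmetic operations and square roots, where $T$ is the horizon. Without fair pricing, the optimal strategy need not be expressible by radicals.

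**Keywords:** Asset–liability management; Multi-period portfolio selection; Bankrupt control; Duality gap; Closed-form solution

## 1. Introduction

Li and Ng [1] solved the multi-period version of the mean–variance problem of Markowitz [2]. Leippold et al. [3] added a liability and decomposed the optimal strategy into orthogonal parts. Costa and Nabholz [4] placed intermediate means and variances in the objective, with given weights.

Zhu et al. [5] proposed to limit the risk of bankruptcy at each intermediate date through the Tchebycheff inequality. Wei and Ye [6] carried this model to a regime-switching market, and Li and Li [7] to a two-asset market with a liability. Cui et al. [8] solved the Lagrangian problem of [5] by a mean-field formulation, and Wu et al. [9] applied that formulation to the model with a liability.

As far as we know, the strategies in this literature are explicit only after $T-1$ multipliers have been found numerically. Moreover, the Lagrangian need not be concave, so the multipliers need not lead to an optimal strategy. The final result of [7], Theorem 6.1, recovers the optimal strategy from the dual problem under the proviso, made in Section 2 of that paper, that there is no duality gap. We improve this result in three ways, for any number of assets and under the standing assumptions of Section 2.

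1. We replace the proviso by a sharp condition on the disaster levels, valid for a general liability and every strictly feasible model (Theorem 4.1).
2. If the liability is absent or fairly priced, we give the optimal strategy in closed form (Theorem 5.1). No riskless asset is needed, the liability may be unhedgeable, and the formula holds even when there is a duality gap. In a stationary market with a riskless asset and no liability, it also gives the long-run cost of bankrupt control (Corollary 5.3).
3. We show that no formula by radicals covers general liabilities (Theorem 5.4).

Several tools are borrowed. The coordinates in Section 3 follow [3], and our auxiliary problem is of the type solved in [4,8,9]. Sign patterns and tree structure are known sources of exact relaxations in nonconvex quadratic programming [10,11]. The rule in Theorem 5.1 is related to the planning-horizon and taut-string solutions of production smoothing [12,13]. There the constraints involve partial sums of the decisions, whereas ours also involve partial sums of their squares.

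Section 2 states the model, and Section 3 solves an auxiliary problem. Section 4 treats duality, and Section 5 gives the closed form. Section 6 contains examples, and Section 7 concludes. Proofs are in the appendices.

## 2. Problem formulation

There are $n+1$ assets and $T\ge2$ periods. In period $t$, let $r_t$ be the gross return of a reference asset, $P_t\in\mathbb R^n$ the excess returns of the other assets, and $q_t$ the gross return of the liability. The vector $(r_t,P_t,q_t)$ is square integrable, $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$, where $(\mathcal F_t)$ is a filtration with $\mathcal F_0$ trivial.

A strategy $u$ consists of holdings $u_t\in L^2(\mathcal F_{t-1};\mathbb R^n)$, $t=1,\dots,T$. Given $x_0$ and $l_0$, the wealth, liability and surplus are
$$x_t=r_tx_{t-1}+P_t'u_t,\qquad l_t=q_tl_{t-1},\qquad s_t=x_t-l_t .$$

We assume that the second moment matrix of $(r_t,P_t)$ is positive definite and that $\mathrm E[P_t]\ne0$. With $M_t=\mathrm E[P_tP_t']$, put
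$$\pi_t=P_t'M_t^{-1}\mathrm E[P_t],\qquad \kappa_t=P_t'M_t^{-1}\mathrm E[P_tq_t],\qquad e_t=r_t-P_t'M_t^{-1}\mathrm E[P_tr_t],$$
$$a_t=\mathrm E[e_t],\qquad c_t=\mathrm E[e_t^2],\qquad f_t=\mathrm E[e_tq_t],\qquad B_t=\mathrm E[\pi_t]=\mathrm E[\pi_t^2].$$
Thus $\pi_t$ and $\kappa_t$ are the projections of $1$ and $q_t$ on the span of $P_t$, and $e_t$ is orthogonal to that span. We have $c_t,B_t>0$, and Bessel's inequality gives
$$a_t^2/c_t+B_t\le1. \tag{1}$$

We also assume $a_t>0$, a condition not imposed in [7]. It says that the one-period minimum-variance portfolio, whose mean is $a_t/(1-B_t)$, has positive expected gross return.

Write $m_t=\mathrm E[s_t]$. Given $\omega_T>0$, tolerances $\alpha_t>0$ and disaster levels $b_t$, the generalized mean–variance model (GMV) is
$$\begin{cases}\max\limits_u & J(u)=m_T-\omega_T\operatorname{Var}(s_T)\\ \text{subject to}& \varphi_t(u):=\operatorname{Var}(s_t)-\alpha_t(m_t-b_t)^2\le0,\quad m_t\ge b_t\quad(1\le t<T).\end{cases}$$

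By Cantelli's inequality, the constraints imply $\mathrm P(s_t<b_t)\le\alpha_t/(1+\alpha_t)$. In [7] the sign of $m_t-b_t$ is assumed when the Tchebycheff inequality is applied. We list it as a constraint because $\varphi_t\le0$ alone does not bound the probability of bankruptcy.

Let $V$ be the optimal value. We call (GMV) *strictly feasible* if some strategy satisfies all the inequalities strictly. The Lagrangian and the dual function used in [5,7] are
$$L(u,\omega)=J(u)-\sum_{t<T}\omega_t\varphi_t(u),\qquad H(\omega)=\sup_uL(u,\omega),\qquad \omega\in\mathbb R_+^{T-1}.$$

## 3. Solving the auxiliary problem

Put $\xi_t=P_t'(u_t+M_t^{-1}\mathrm E[P_tr_t]x_{t-1})$, so that $x_t=e_tx_{t-1}+\xi_t$. The map $u\mapsto\xi$ is an affine bijection onto the product of the Hilbert spaces $\{P_t'v:v\in L^2(\mathcal F_{t-1};\mathbb R^n)\}$. Independence and orthogonality give
$$\begin{aligned}\mathrm E[x_t]&=a_t\mathrm E[x_{t-1}]+\mathrm E[\xi_t\pi_t],\\ \mathrm E[x_tl_t]&=f_t\mathrm E[x_{t-1}l_{t-1}]+\mathrm E[\xi_tl_{t-1}\kappa_t],\\ \mathrm E[x_t^2]&=c_t\mathrm E[x_{t-1}^2]+\mathrm E[\xi_t^2].\end{aligned}\tag{2}$$
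Define
$$A_t=\prod_{i\le t}a_i,\qquad C_t=\prod_{i\le t}c_i,\qquad D_t=\frac{C_t}{A_t},\qquad W_t=\frac{B_tC_t}{A_t^2}.$$
By (1), $W_t\le C_t/A_t^2-C_{t-1}/A_{t-1}^2$. Hence
$$\sum_{i\le t}W_i\le C_t/A_t^2-1. \tag{3}$$

**Lemma 3.1.** *If $d_t$ is the difference of the surpluses of two strategies, then $\operatorname{Var}(d_t)\ge(A_t^2/C_t)\mathrm E[d_t^2]$. The constraints of each date define a closed convex set of strategies. If (GMV) is feasible, it has a unique optimal strategy.*

**Proof.** See Appendix A. □

For $\lambda\in\mathbb R^T$ and $m=(m_1,\dots,m_T)'$, consider the auxiliary problem
$$\mathrm A(\lambda,\omega):\qquad \max_u\ 2\lambda'm-\sum_{t\le T}\omega_t\operatorname{Var}(s_t).$$
Set $p_T=\omega_T$, $h_T=1$ and, for $t<T$,
$$p_t=\omega_t+c_{t+1}p_{t+1},\qquad p_th_t=\omega_t+f_{t+1}p_{t+1}h_{t+1}.$$
Every strategy has a unique representation
$$\xi_t=h_tl_{t-1}\kappa_t+k_t\pi_t+\eta_t,\qquad k_t\in\mathbb R,\quad \mathrm E[\eta_t\pi_t]=0.$$
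Let $\nu$ be the value of $m$ when all $k_t$ vanish. Define a symmetric matrix $K$ and a vector $m^0$ by
$$y'Ky=\sum_{t\le T}\Big[\frac{p_t}{B_t}(y_t-a_ty_{t-1})^2-\omega_ty_t^2\Big]\quad(y_0=0),\qquad m^0=\nu+K^{-1}(\omega_t\nu_t)_{t\le T}. \tag{4}$$

**Lemma 3.2.** *The matrix $K$ is positive definite and tridiagonal, with $K_{t,t+1}<0$. The pair $(m,\eta)$ is a system of affine coordinates for strategies, and*
$$\sum_{t\le T}\omega_t\operatorname{Var}(s_t)=\mathrm{const}+\sum_{t\le T}p_t\mathrm E[\eta_t^2]+(m-m^0)'K(m-m^0). \tag{5}$$
*Hence the unique solution of $\mathrm A(\lambda,\omega)$ is $\eta=0$, $m=m^0+K^{-1}\lambda$.*

**Proof.** See Appendix A. □

We shall use a standard consequence of the Perron–Frobenius theorem.

**(PF)** A symmetric tridiagonal matrix with negative entries next to the diagonal has a strictly positive eigenvector for its least eigenvalue. If the matrix is positive definite, all entries of its inverse are positive.

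## 4. The relation between the dual and primal problems

By (5), $m^0$ is the expected surplus path of the strategy that minimizes a weighted sum of variances. Define
$$\beta_t=\inf_{\omega\ge0}m_t^0\qquad(t<T).$$
Scaling all $T$ weights by a common factor leaves $m^0$ unchanged. Hence $\beta$ does not depend on $\omega_T$, $\alpha$ or $b$.

**Theorem 4.1.**

(i) *Suppose $b_t\le\beta_t$ for all $t<T$, and let (GMV) be strictly feasible. Then $H$ attains its minimum, and $\min H=V$. For every minimizer $\bar\omega$, the function $L(\cdot,\bar\omega)$ has a unique maximizer, which is the optimal strategy of (GMV). This strategy remains optimal if the constraints $m_t\ge b_t$ are deleted.*

(ii) *Suppose $b_\tau>\beta_\tau$ for some $\tau<T$. Then there are $\omega_T>0$, $\alpha\in(0,\infty)^{T-1}$ and disaster levels $\tilde b\le b$ for which (GMV) is strictly feasible, $\min H>V$, and the optimal strategy maximizes $L(\cdot,\omega)$ for no $\omega\ge0$.*

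**Proof.** See Appendix B. □

Thus the dual method works for all strictly feasible models with disaster levels at most $b$ if and only if $b\le\beta$.

**Remark 4.1.** Suppose that $f_t\ge0$, $\mathrm E[l_{t-1}]\mathrm E[\kappa_t]\ge0$ and $A_tx_0\ge\mathrm E[l_t]$ for $1\le t\le T$. Then $h_t\ge0$, and (2) gives $\nu_t\ge A_tx_0-\mathrm E[l_t]\ge0$. By (4) and (PF), $m^0\ge\nu$. This yields the easily checked bound
$$\beta_t\ge A_tx_0-\mathrm E[l_t].$$

## 5. Solving the generalized mean–variance model

The discount factor $e_t/c_t$ assigns price one to the gross return of every asset. We call the liability *fairly priced* if it also assigns price one to $q_t$. Except in Theorem 5.4, this section assumes

**(F)** $l_0=0$, or $f_t=c_t$ for all $t$.

Put $\varepsilon_t=q_t-\kappa_t-e_t$ and $\zeta_t=\xi_t-l_{t-1}\kappa_t$. Then
$$s_t=e_ts_{t-1}+\zeta_t-l_{t-1}\varepsilon_t,$$
and under (F) the three terms are orthogonal. Replacing every $\zeta_t$ by its projection on $\pi_t$ preserves all means and increases no variance. The optimal strategy therefore has $\zeta_t=D_tz_t\pi_t$ for some real numbers $z_t$, which we call *targets*. Explicitly,
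$$u_t=M_t^{-1}\big(D_tz_t\mathrm E[P_t]+l_{t-1}\mathrm E[P_tq_t]-x_{t-1}\mathrm E[P_tr_t]\big). \tag{6}$$
Under (6), the moments $m_t$ and $w_t=\mathrm E[s_t^2]$ satisfy
$$\begin{aligned}m_t&=a_tm_{t-1}+B_tD_tz_t-\mathrm E[l_{t-1}]\mathrm E[\varepsilon_t],\\ w_t&=c_tw_{t-1}+B_tD_t^2z_t^2+\mathrm E[l_{t-1}^2]\mathrm E[\varepsilon_t^2].\end{aligned}\tag{7}$$

Suppose $z_1,\dots,z_{t-1}$ have been chosen. Let $m_{t,j}(z)$ and $w_{t,j}(z)$ be the moments at date $j$ when $z_t=\dots=z_j=z$. They are affine and quadratic in $z$, respectively. For $t\le j<T$, set
$$I_{t,j}=\big\{z:\ m_{t,j}(z)\ge b_j,\ \ w_{t,j}(z)-m_{t,j}(z)^2\le\alpha_j(m_{t,j}(z)-b_j)^2\big\}.$$
By Lemma 3.1 this is a closed interval, possibly empty or unbounded. It is found from one linear and one quadratic inequality. If it is nonempty, let $\Pi_{t,j}(y)$ be its point nearest to $y$.

Finally, let $\hat z_t$ solve the linear equation
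$$D_Tz-m_{t,T}(z)=\frac1{2\omega_T}. \tag{8}$$
The slope of the left side is $D_T-A_T\sum_{i\ge t}W_i$, which is at least $A_T>0$ by (3).

**Theorem 5.1.** *Assume (F), and let $\omega_T>0$, $\alpha_t>0$ and $b_t$ be arbitrary. Compute successively*
$$z_t=\Pi_{t,t}\circ\Pi_{t,t+1}\circ\dots\circ\Pi_{t,T-1}(\hat z_t)\quad(t<T),\qquad z_T=\hat z_T. \tag{9}$$
*Then (GMV) is feasible if and only if no empty interval is met. In that case (6) and (9) give its unique optimal strategy. Given the one-period moments, the targets require $O(T^2)$ arithmetic operations, comparisons and square roots.*

**Proof.** See Appendix C. □

**Remark 5.1.** Suppose all $r_t$ are deterministic. Then $e_t=r_t(1-\pi_t)$, the last term in the first line of (7) vanishes, and
$$\operatorname{Var}(s_t)=c_t\operatorname{Var}(s_{t-1})+\frac{1-B_t}{B_t}(m_t-r_tm_{t-1})^2+\mathrm E[l_{t-1}^2]\mathrm E[\varepsilon_t^2]. \tag{10}$$
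All variances are minimized simultaneously by $m_t=r_tm_{t-1}$. The threshold of Theorem 4.1 is then $\beta_t=s_0r_1\cdots r_t$.

The next corollary describes the solutions for all risk aversions at once. Define ceilings
$$\bar z_t=\sup\bigcap_{j=t}^{T-1}I_{t,j},$$
where the intervals are computed from $\bar z_1,\dots,\bar z_{t-1}$. We set $\bar z_T=\infty$, and once a ceiling is infinite, so are all later ones. The ceilings do not depend on $\omega_T$.

**Corollary 5.2.** *Assume (F), and suppose that the unconstrained minimizer of $\operatorname{Var}(s_T)$ is feasible. Then $\bar z_t$ is nondecreasing, and the optimal targets are*
$$z_t=\min\{\bar z_t,Z\}.$$
*Here $Z$ is the unique solution of the piecewise linear equation $D_TZ-m_T=1/(2\omega_T)$, with $m_T$ evaluated at these targets.*

**Corollary 5.3.** *Let $l_0=0$, $x_0=1$, $r_t=1$, $b_t=0$ and $\alpha_t=\alpha$. Let the maximal one-period Sharpe ratio be a constant $\theta$, so that $1-B_t=\rho:=1/(1+\theta^2)$, and suppose $\alpha\theta^2<1$. Let $g>1$ solve $(g-1)^2=\alpha\theta^2(g^2-\rho)$. For fixed risk aversion, as $T\to\infty$,*
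$$V\asymp(1+\theta^2)^{\chi T},\qquad \chi=\frac{\ln g}{\ln g+\ln(1+\theta^2)},$$
*where $\asymp$ means that the ratio stays between two positive constants. Moreover, $\chi\to\sqrt{\alpha/(1+\alpha)}$ as $\theta\to0$.*

**Proof of the corollaries.** See Appendix D. □

Without bankrupt control the value has order $(1+\theta^2)^T$ [1]. For small $\theta$, the control therefore multiplies the exponential growth rate by approximately the square root of the Cantelli bound on the bankruptcy probability.

Finally, a formula such as (9) cannot hold without some hypothesis on the liability.

**Theorem 5.4.** *There is a feasible instance of (GMV) with $T=3$, $n=2$ and rational parameters and moments, in which $f_t\ne c_t$ for only one $t$, such that an optimal first-period holding is not expressible by radicals over $\mathbb Q$.*

**Proof.** See Appendix E. □

## 6. Numerical examples

**(1) The market of Li and Li.** The example in [7, Section 7] has $T=4$, $x_0=2$, $l_0=1$ and $\mathrm E[q_t]=1.224$. Its data give
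$$a_t\approx1.0383,\qquad f_t\approx1.2914,\qquad \mathrm E[\kappa_t]\approx0.1179.$$
The values of $A_tx_0-\mathrm E[l_t]$ are approximately $0.853$, $0.658$, $0.405$ and $0.080$. Remark 4.1 yields $\beta\ge(0.85,0.65,0.40)$. Since $b=0$ there, Theorem 4.1 justifies the dual method for every strictly feasible choice of risk parameters.

**(2) A model beyond the threshold.** Let $T=3$, $n=1$, $r_t=1$, $\mathrm E[P_t]=\operatorname{Var}(P_t)=1$, $x_0=4$ and $l_0=0$. Take $\omega_3=1$, $\alpha=(1/4,9/16)$ and $b=(0,11/2)$. Here $\beta=(4,4)$, and Theorem 5.1 gives the following values.

| $t$ | Intervals | $\hat z_t$ | $z_t$ |
|---|---|---|---|
| 1 | $I_{1,1}=[4/3,12]$, $I_{1,2}=[12.68\ldots,\infty)$ | $8$ | $12$ |
| 2 | $I_{2,2}=[97/7,15]$ | $10$ | $97/7$ |
| 3 | none | $167/14$ | $167/14$ |

The optimal value is $V=1133/392\approx2.89$. Holding only cash violates $m_2\ge b_2$, but it has $J=4$ and $\varphi_1,\varphi_2<0$. Hence $H\ge4$ everywhere. The closed form thus solves an instance that has a duality gap.

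## 7. Conclusion

For strictly feasible models, the dual method is exact up to the thresholds $\beta_t$, and these are the largest thresholds valid for all risk parameters. For an absent or fairly priced liability, the model is solved directly by projections onto intervals. For general liabilities, a solution by radicals is impossible.

All these results concern the moment constraints of [5,7] and serially independent returns. Constraints on the exact probability of bankruptcy are not treated.

## Appendix A. The proofs of Lemmas 3.1 and 3.2

**Lemma 3.1.** Let $\delta_i$ be the difference of the coordinates $\xi_i$ of two strategies. As in (2),
$$\mathrm E[d_t^2]=\sum_{i\le t}\frac{C_t}{C_i}\mathrm E[\delta_i^2],\qquad \mathrm E[d_t]=\sum_{i\le t}\frac{A_t}{A_i}\mathrm E[\delta_i\pi_i].$$
The Cauchy–Schwarz inequality and (3) give
$$(\mathrm E[d_t])^2\le\mathrm E[d_t^2]\,\frac{A_t^2}{C_t}\sum_{i\le t}W_i\le\Big(1-\frac{A_t^2}{C_t}\Big)\mathrm E[d_t^2].$$
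This proves the variance bound. For $t=T$ it shows that the continuous quadratic function $J$ is strongly concave in $\xi$.

The constraints of date $t$ are equivalent to $\sqrt{\operatorname{Var}(s_t)}\le\sqrt{\alpha_t}(m_t-b_t)$, which defines a closed convex set. A continuous strongly concave function has a unique maximizer on a nonempty closed convex subset of a Hilbert space.

**Lemma 3.2.** Summation of (2) gives
$$\sum_t\omega_t\mathrm E[s_t^2]=\mathrm{const}+\sum_tp_t\mathrm E[(\xi_t-h_tl_{t-1}\kappa_t)^2]=\mathrm{const}+\sum_tp_t\big(B_tk_t^2+\mathrm E[\eta_t^2]\big).$$
With $y=m-\nu$, (2) also gives $y_t=a_ty_{t-1}+B_tk_t$. Thus $k\mapsto m$ is an affine bijection. Subtracting $\sum_t\omega_tm_t^2$ yields
$$\sum_t\omega_t\operatorname{Var}(s_t)=\mathrm{const}+\sum_tp_t\mathrm E[\eta_t^2]+y'Ky-2\sum_t\omega_t\nu_ty_t .$$

The matrix $K$ is tridiagonal, with $K_{t-1,t}=-a_tp_t/B_t<0$. By the recursion for $p_t$,
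$$y'Ky=\sum_tp_t\Big[c_ty_{t-1}^2+\frac{(y_t-a_ty_{t-1})^2}{B_t}-y_t^2\Big].$$
Each bracket is nonnegative by the Cauchy–Schwarz inequality and (1). At the first $t$ with $y_t\ne0$, the bracket equals $(1/B_t-1)y_t^2>0$. So $K$ is positive definite, and completing the square proves (5). The solution of $\mathrm A(\lambda,\omega)$ follows from (5).

## Appendix B. The proof of Theorem 4.1

Strict feasibility always implies that $H$ attains its minimum. Indeed, $H$ is lower semicontinuous and $H(0)<\infty$. For a strictly feasible $u$, we also have $H(\omega)\ge L(u,\omega)\to\infty$ as $|\omega|\to\infty$.

**(i)** Put $\delta=m-m^0$ and $\Delta=\operatorname{diag}(\omega_1\alpha_1,\dots,\omega_{T-1}\alpha_{T-1},0)$. By (5),
$$L(u,\omega)=\mathrm{const}-\sum_tp_t\mathrm E[\eta_t^2]-\delta'(K-\Delta)\delta+2\gamma'\delta, \tag{B.1}$$
where $\gamma_T=1/2$ and $\gamma_t=\omega_t\alpha_t(m_t^0-b_t)$ for $t<T$. The hypothesis $b\le\beta$ gives $\gamma\ge0$.

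Suppose the least eigenvalue of $K-\Delta$ is nonpositive. Its positive eigenvector from (PF) has positive inner product with $\gamma$, so $L\to\infty$ along it. Hence $H(\omega)$ is finite exactly when $K-\Delta$ is positive definite. This condition defines a relatively open subset of $\mathbb R_+^{T-1}$.

On that subset, $L(\cdot,\omega)$ has the unique maximizer $u^\omega$ given by
$$\eta=0,\qquad\delta=(K-\Delta)^{-1}\gamma.$$
It depends continuously on $\omega$. By (PF), every component of $\delta$ is positive, so $m_t>m_t^0\ge b_t$ for $t<T$.

Let $\bar\omega$ minimize $H$. For $\omega\ge0$ near $\bar\omega$,
$$H(\bar\omega)\le L(u^\omega,\omega)\le H(\bar\omega)-\sum_{t<T}(\omega_t-\bar\omega_t)\varphi_t(u^\omega).$$
Vary one coordinate and let $\omega\to\bar\omega$. This gives $\varphi_t(u^{\bar\omega})\le0$, with equality when $\bar\omega_t>0$. Thus $u^{\bar\omega}$ is feasible and $J(u^{\bar\omega})=H(\bar\omega)$.

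Every $u$ with all $\varphi_t(u)\le0$ satisfies $J(u)\le L(u,\bar\omega)\le H(\bar\omega)$. This proves (i).

**(ii)** We construct a model whose optimum is a stationary point, but not a maximizer, of the Lagrangian.

*Step 1: the parameters.* By continuity, there are strictly positive weights $\omega_1,\dots,\omega_T$ with $m_\tau^0<b_\tau$. Put $G=K^{-1}$. Let $u(\lambda)$ solve $\mathrm A(\lambda,\omega)$, with means $m=m^0+G\lambda$ and variances $v_t$. For $t<T$, define, whenever the denominators are positive,
$$\tilde b_t=m_t-\frac{\omega_tv_t}{\lambda_t},\qquad \alpha_t=\frac{\lambda_t^2}{\omega_t^2v_t}.$$
If $\lambda_t,v_t>0$, then for these parameters $u(\lambda)$ satisfies
$$m_t>\tilde b_t,\qquad\varphi_t=0,\qquad\omega_t\alpha_t(m_t-\tilde b_t)=\lambda_t. \tag{B.2}$$

First take $\lambda=\sigma\iota$, where $\sigma>0$ and $\iota$ is the $\tau$th unit vector. The surplus has the form $s_t^0+\sigma d_t$, with $\mathrm E[d_t]=G_{t\tau}>0$. By Lemma 3.1, each $v_t$ is a quadratic in $\sigma$ with leading coefficient $\operatorname{Var}(d_t)>0$. By (5), $\sum_t\omega_t\operatorname{Var}(d_t)=G_{\tau\tau}$, and hence $\omega_\tau\operatorname{Var}(d_\tau)<G_{\tau\tau}$.

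It follows that the continuous function
$$\tilde b_\tau=m_\tau^0+\sigma G_{\tau\tau}-\omega_\tau v_\tau/\sigma$$
tends to $\infty$ as $\sigma\to\infty$. Its upper limit as $\sigma\downarrow0$ is at most $m_\tau^0$. We can therefore choose $\sigma$ with $m_\tau^0<\tilde b_\tau<b_\tau$ and all $v_t>0$. Then (B.2) gives
$$\omega_\tau\alpha_\tau=\frac{\sigma}{m_\tau-\tilde b_\tau}>\frac1{G_{\tau\tau}}.$$

Now add a small positive number to every component of $\lambda$. As this number tends to zero, $\tilde b_t\to-\infty$ for $t\ne\tau$. So there is a nonempty open set $O\subset(0,\infty)^T$ of vectors $\lambda$ on which
$$v_t>0,\quad\tilde b_t<b_t\quad(t<T),\qquad\omega_\tau\alpha_\tau G_{\tau\tau}>1. \tag{B.3}$$

*Step 2: independence of the gradients.* By (B.2), the derivative of $\varphi_t$ at $u(\lambda)$, in the direction that adds $\pi_t$ to $\xi_t$, is
$$2\big(\mathrm E[s_t\pi_t]-B_tm_t-B_t\lambda_t/\omega_t\big).$$
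Here $\mathrm E[s_t\pi_t]=m_t-a_tm_{t-1}+\mathrm{const}$ and $\lambda=K(m-m^0)$. The derivative is thus affine in $m$, with a nonzero coefficient of $m_{t+1}$. It vanishes only on a hyperplane of vectors $\lambda$.

Choose $\lambda\in O$ outside these $T-1$ hyperplanes. Since $\varphi_j$ does not depend on $\xi_t$ for $t>j$, the Jacobian in these directions is triangular and nonsingular. Hence the gradients of the $\varphi_t$ are linearly independent. In particular, some direction decreases all the $\varphi_t$, so by (B.2) the model is strictly feasible.

*Step 3: the gap.* Divide $\lambda$ and all $T$ weights by $2\lambda_T$. This preserves $u(\lambda)$, $\alpha$, $\tilde b$, (B.2) and (B.3), and makes $\lambda_T=1/2$. By (B.2), stationarity in $\mathrm A(\lambda,\omega)$ now reads
$$\nabla J=\sum_{t<T}\omega_t\nabla\varphi_t\quad\text{at }u(\lambda).$$
The feasible set is convex and every $\varphi_t$ vanishes at $u(\lambda)$. So each $\varphi_t$, and hence $J$, has a nonpositive derivative towards any feasible point. By concavity of $J$, the strategy $u(\lambda)$ is optimal.

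If $u(\lambda)$ maximized $L(\cdot,\tilde\omega)$, independence of the gradients would force $\tilde\omega=\omega$. But for $\delta=G\iota$, (B.3) gives
$$\delta'(K-\Delta)\delta\le G_{\tau\tau}-\omega_\tau\alpha_\tau G_{\tau\tau}^2<0,$$
so $H(\omega)=\infty$ by (B.1). Therefore $H(\tilde\omega)>L(u(\lambda),\tilde\omega)=V$ for every $\tilde\omega\ge0$. Since the minimum of $H$ is attained, it exceeds $V$.

## Appendix C. The proof of Theorem 5.1

If no empty interval is met, then $z_t\in I_{t,t}$ for all $t<T$, so the output is feasible. Conversely, suppose (GMV) is feasible, and let $z^*$ be its optimal targets. Fix $t$, and compute the intervals and $\hat z_t$ from $z_1^*,\dots,z_{t-1}^*$. We show that the intervals are nonempty and that (9) returns $z_t^*$. Induction on $t$ then completes the proof. All sequences below agree with $z^*$ before $t$.

Put $S_j=\sum_{i\le j}W_iz_i$ and $Q_j=\sum_{i\le j}W_iz_i^2$. By (7),
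$$m_j=\mathrm{const}+A_jS_j,\qquad w_j=\mathrm{const}+C_jQ_j.$$
This has three consequences.

- **(a)** The constraints of date $j$ define a convex set of sequences and depend only on $(S_j,Q_j)$. They remain satisfied if $Q_j$ decreases with $S_j$ fixed.
- **(b)** The objective depends only on $(S_T,Q_T)$ and is strictly decreasing in $Q_T$.
- **(c)** The sequence $z^*$ and the sequence that equals $\hat z_t$ from $t$ onward give the same value of $D_Tz_T-A_TS_T$.

For (c), note that $z_T$ is unconstrained. Its first-order condition is $D_Tz_T^*-m_T=1/(2\omega_T)$, which matches (8).

*Averaging.* Let $\mu_j$ be the $W$-weighted average of $z_t^*,\dots,z_j^*$. Replacing these targets by $\mu_j$ preserves $S_j$ and does not increase $Q_j$. Hence $\mu_j\in I_{t,j}$ for $j<T$, and the intervals are nonempty.

*Exchange.* Suppose $z^*$ is constant on a block of indices ending at $j<T$, and $z_{j+1}^*\ne z_j^*$. Move the block by $\epsilon$ towards $z_{j+1}^*$, and adjust $z_{j+1}^*$ so that $S_{j+1}$ is unchanged. For every $i>j$, $S_i$ is unchanged and $Q_i$ changes by
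$$-2\epsilon\,|z_{j+1}^*-z_j^*|\sum_{k\in\text{block}}W_k+O(\epsilon^2).$$
For small $\epsilon>0$, the objective increases and all constraints after $j$ still hold. The move must therefore violate a constraint at a date in the block.

Write $z=z_t^*$, and let $\tau$ be the last index with $z_t^*=\dots=z_\tau^*$. Then $z\in I_{t,j}$ for $t\le j\le\min\{\tau,T-1\}$. If $\tau=T$, (c) gives $\hat z_t=z$, and (9) returns $z$.

Let $\tau<T$. Properties (a)–(c) are preserved when all targets change sign, so we may assume $z_{\tau+1}^*>z$. The exchange argument for the block $t,\dots,\tau$ gives
$$z=\max\bigcap_{j=t}^{\tau}I_{t,j}. \tag{C.1}$$
Put $y_T=\hat z_t$ and $y_j=\Pi_{t,j}(y_{j+1})$. For intervals with a common point, the composition of the projections is the projection onto their intersection. By (C.1), it therefore suffices to prove $y_{\tau+1}\ge z$.

Suppose instead that $y_{\tau+1}<z$. Let $\sigma>\tau$ be the last index with $z_t^*\le\dots\le z_\sigma^*$. Then $\mu_j>z$ for $\tau<j\le\sigma$.

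Consider $j$ with $\tau<j\le\min\{\sigma,T-1\}$ and $y_j<z$. The interval $I_{t,j}$ contains $y_j$ and $\mu_j$, so it contains $z$. Since $y_j$ is not its right endpoint, $y_{j+1}\le y_j<z$. By induction,
$$z\in I_{t,j}\quad(t\le j\le\min\{\sigma,T-1\}),\qquad y_{\min\{\sigma+1,T\}}<z. \tag{C.2}$$

*Case $\sigma=T$.* Here $\mu_T\le z_T^*$. Replacing $z_t^*,\dots,z_T^*$ by $\mu_T$ therefore does not increase $D_Tz_T-A_TS_T$. By (c) and the positive slope in (8), $\hat z_t\ge\mu_T>z$. This contradicts (C.2).

*Case $\sigma<T$.* Here $z_{\sigma+1}^*<z_\sigma^*$. Put $v=z_\sigma^*-\epsilon$ and $z_i'=\min\{z_i^*,v\}$ for $t\le i\le\sigma$. For small $\epsilon>0$ we have $v>z$, and this is the exchange move for the maximal constant block ending at $\sigma$. We show that it violates no constraint up to $\sigma$.

Fix $j\in[t,\sigma]$. Since $z\le z_i'\le z_i^*$, there is $\vartheta\in[0,1]$ such that
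$$z_i''=(1-\vartheta)z_i^*+\vartheta z\qquad(t\le i\le j)$$
gives the same $S_j$ as $z'$. By (C.2) and convexity, $z''$ satisfies the constraints of date $j$. Moreover,
$$Q_j(z'')-Q_j(z')\ge2\sum_{i=t}^jW_iz_i'(z_i''-z_i')=2\sum_{i=t}^jW_i(z_i'-v)(z_i''-z_i')\ge0.$$
The last inequality holds because $z_i'<v$ implies $z_i'=z_i^*\ge z_i''$. By (a), $z'$ satisfies the constraints of date $j$. This contradicts the exchange argument.

Thus (9) returns $z_t^*$. For the operation count, (7) gives the coefficients of $m_{t,j}$ and $w_{t,j}$ from those for $j-1$ in a bounded number of steps. There are $O(T^2)$ pairs $(t,j)$.

## Appendix D. The proofs of Corollaries 5.2 and 5.3

**Corollary 5.2.** By averaging, the minimizer of $\operatorname{Var}(s_T)$ has a constant target $\bar z_0$. Its first-order condition is $D_T\bar z_0=m_T$. Feasibility gives $\bar z_0\in\bigcap_jI_{1,j}$. Likewise, a finite $\bar z_{t-1}$ belongs to $\bigcap_jI_{t,j}$. So $\bar z_0\le\bar z_1\le\cdots$.

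Let $\Phi(Z)=D_TZ-m_T$, evaluated at the targets $\min\{\bar z_t,Z\}$. This function is continuous and piecewise linear, has slope at least $A_T$, and vanishes at $\bar z_0$. Hence $\Phi(Z)=1/(2\omega_T)$ has a unique solution, and $Z>\bar z_0$.

Suppose the optimal targets before $t$ equal their ceilings and are less than $Z$. Then (9) projects $\hat z_t$ onto $\bigcap_jI_{t,j}$.

If $\bar z_t<Z$, the left side of (8) at $\bar z_t$ is $\Phi(\bar z_t)<1/(2\omega_T)$. So $\hat z_t>\bar z_t$ and $z_t=\bar z_t$. Otherwise $\hat z_t=Z$ lies in the intersection, and (9) returns $Z$ at $t$ and at all later dates.

**Corollary 5.3.** Holding cash is feasible, so Corollary 5.2 applies. We have $D_t=1$, $W_t=(1-\rho)\rho^{-t}$ and
$$(m_t,w_t)=\rho\,(m_{t-1},w_{t-1})+(1-\rho)(z_t,z_t^2). \tag{D.1}$$

A constant target $z\ge1$ satisfies the constraints of date $j$ exactly when
$$(z-1)\Big[\sqrt{\rho^j(1-\rho^j)}-\sqrt\alpha\,(1-\rho^j)\Big]\le\sqrt\alpha.$$
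The bracket is positive for $j=1$ and for only finitely many $j$. For large $T$, therefore, $\bar z_1\in(1,\infty)$ is independent of $T$, and it gives equality at a fixed date $\tau$.

At this constant sequence, for $i\le\tau$, the derivative of $w_\tau-(1+\alpha)m_\tau^2$ in $z_i$ is
$$2\rho^\tau W_i(\bar z_1-w_\tau/m_\tau).$$
It is positive because $w_\tau/m_\tau$ is a proper weighted average of $1$ and $\bar z_1$. Hence $\bar z_1=\dots=\bar z_\tau$.

Suppose the constraint of date $t$ holds with equality and $m_t>0$. By (10), the largest feasible value of $m_{t+1}$ is $gm_t$. It corresponds to the target $m_t(g-\rho)/(1-\rho)$.

If that target is held, (D.1) moves $(m_j,w_j)$ monotonically along a line, with $m_j>0$. The function $w-(1+\alpha)m^2$ is concave on this line and vanishes at dates $t$ and $t+1$. It is therefore nonpositive at all later dates, so this target is $\bar z_{t+1}$. By induction, the ceilings before $T$ form an initial segment of one infinite sequence with $\bar z_t\asymp g^t$.

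By (D.1),
$$\Phi(Z)=\rho^T\Big[Z-1+\sum_{i<T}W_i(Z-\bar z_i)^+\Big].$$
Extend the sum to all $i\ge1$. As $Z\to\infty$, the bracket then has order $Z^{1+\ln(1/\rho)/\ln g}=Z^{1/\chi}$. The upper bound follows by summing a geometric series. The lower bound follows from the last term with $\bar z_i\le Z/2$.

The extended equation thus has a solution $Z\asymp\rho^{-\chi T}=g^{(1-\chi)T}$. For large $T$ the added terms vanish at this solution, so it solves the original equation.

Now $m_T=Z-1/(2\omega_T)$, and all targets lie in $[1,Z]$. Hence
$$\operatorname{Var}(s_T)\le\mathrm E[(Z-s_T)^2]=\rho^T\Big[(Z-1)^2+\sum_iW_i(Z-z_i)^2\Big]\le\frac{Z-1}{2\omega_T}.$$
Thus $Z/2-1/(2\omega_T)\le V\le Z$, which gives the order of $V$.

Finally, write $g=1+k\theta^2$. Then $k^2(1-\alpha\theta^2)=\alpha(2k+\rho)$. As $\theta\to0$, $k$ tends to the positive root $k_0$ of $k_0^2=\alpha(2k_0+1)$. Therefore $\chi\to k_0/(1+k_0)=\sqrt{\alpha/(1+\alpha)}$.

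## Appendix E. The proof of Theorem 5.4

Let $r_t=1$, and let $P_t=(P_{t,1},P_{t,2})'$ have mean $(2,0)'$ and identity covariance. Take
$$x_0=4,\qquad l_0=1,\qquad q_1=1+P_{1,2},\qquad q_2=5,\qquad q_3=1,$$
$$\alpha_1=\alpha_2=\tfrac14,\qquad b=(1,0),\qquad\omega_3=50.$$
Then $B_t=4/5$ and $a_t=c_t=1/5$, and $f_t\ne c_t$ only for $t=2$.

*Reduction to three variables.* Write the first-period holding as $(p,1+y)'$. The constraints of date 1 become $y^2\le2p+1$. The variable $X=x_1-5l_1$ has mean $\mu=2p-1$ and variance $v=p^2+(y-4)^2$. Also $s_2=X+P_2'u_2$ and $s_3=s_2+P_3'u_3$.

The calculation behind (10), started from $X$ with no liability, shows that the least variance of $s_2$ with mean $N$ is $v/5+(N-\mu)^2/4$. After optimization over the last period, the objective is $N-10\operatorname{Var}(s_2)$ plus a constant. Since $\mu$ and $v$ cannot both vanish, the constraints of date 2 become
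$$\mu>0,\qquad N\ge F(p,y):=\frac\mu2+\frac{2v}{5\mu}.$$
In particular, the model is feasible.

*Both constraints bind.* Without the constraints of date 2, the optimum has $N=\mu+1/5$, and $(p,y)$ is the point of $\{y^2\le2p+1\}$ nearest to $(1/2,4)$. That point is $(3/2,2)$, where $N=11/5<9/4=F$. By convexity, the optimum of the full model has $N=F$.

On $N=F$ the objective is $F-5F^2/2$ plus a constant. Since $p>1/2$, we have $F\ge2\sqrt{v/5}>1/5$, and in this range the objective decreases in $F$. So the optimum minimizes $F$ on $\{y^2\le2p+1,\ p>1/2\}$.

An interior critical point would have $y=4$ and $p>15/2$. But there $\partial F/\partial p=1+4p(p-1)/(5\mu^2)>0$. Hence $2p=y^2-1$ at the optimum. On this curve,
$$10F=6(y^2-1)+\frac{73-32y}{y^2-2}.$$
Setting the derivative equal to zero gives
$$R(y):=6y^5-24y^3+16y^2-49y+32=0.$$

*The Galois group.* The $2$-adic Newton polygon of $R$ has vertices $(0,5)$, $(1,0)$ and $(5,1)$. So $R$ has an irreducible quartic factor over $\mathbb Q_2$, and it can be reducible over $\mathbb Q$ only if it has a rational root. Its values modulo $7$ at $0,1,\dots,6$ are $4,2,5,6,3,5,3$, and $7$ does not divide its leading coefficient. Hence $R$ is irreducible.

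By Descartes' rule, $R$ has exactly one negative root. It decreases on $[0,1]$ from $32$ to $-19$ and is strictly convex on $[1,\infty)$, so it has exactly two positive roots. An irreducible rational quintic with exactly three real roots has Galois group $S_5$. Therefore the optimal holding $1+y$ is not expressible by radicals.

## References

[1] D. Li, W.L. Ng, Optimal dynamic portfolio selection: multiperiod mean–variance formulation, Math. Finance 10 (2000) 387–406.

[2] H. Markowitz, Portfolio selection, J. Finance 7 (1952) 77–91.

[3] M. Leippold, F. Trojani, P. Vanini, A geometric approach to multiperiod mean variance optimization of assets and liabilities, J. Econ. Dyn. Control 28 (2004) 1079–1113.

[4] O.L.V. Costa, R.B. Nabholz, Multiperiod mean–variance optimization with intertemporal restrictions, J. Optim. Theory Appl. 134 (2007) 257–274.

[5] S.S. Zhu, D. Li, S.Y. Wang, Risk control over bankruptcy in dynamic portfolio selection: a generalized mean–variance formulation, IEEE Trans. Autom. Control 49 (2004) 447–457.

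[6] S.Z. Wei, Z.X. Ye, Multi-period optimization portfolio with bankruptcy control in stochastic market, Appl. Math. Comput. 186 (2007) 414–425.

[7] C. Li, Z. Li, Multi-period portfolio optimization for asset–liability management with bankrupt control, Appl. Math. Comput. 218 (2012) 11196–11208.

[8] X. Cui, X. Li, D. Li, Unified framework of mean-field formulations for optimal multi-period mean–variance portfolio selection, IEEE Trans. Autom. Control 59 (2014) 1833–1844.

[9] X. Wu, X. Li, Z. Li, A mean-field formulation for multi-period asset–liability mean–variance portfolio selection with probability constraints, J. Ind. Manag. Optim. 14 (2018) 249–265.

[10] S. Kim, M. Kojima, Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations, Comput. Optim. Appl. 26 (2003) 143–154.

[11] G. Azuma, M. Fukuda, S. Kim, M. Yamashita, Exact SDP relaxations of quadratically constrained quadratic programs with forest structures, arXiv:2009.02638.

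[12] F. Modigliani, F.E. Hohn, Production planning over time and the nature of the expectation and planning horizon, Econometrica 23 (1955) 46–66.

[13] A.F. Veinott Jr., Least d-majorized network flows with inventory and statistical applications, Manage. Sci. 17 (1971) 547–567.
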